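# Multigrid without stable coarse grids: Galerkin coarsening of stabilized finite-element discretizations of the Stokes equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Galerkin coarsening of a stabilized $Q_1-Q_1$ discretization of the Stokes equations divides the stabilization parameter by four on each level, so the coarse problems approach an unstable discretization. We ask whether multigrid needs them to be stable. On uniform meshes of the unit square, we show that the answer depends on the relaxation. With exact Braess–Sarazin relaxation, suitable damping and sufficiently many sweeps, the $W$-cycle converges uniformly in the number of levels, for no-slip or periodic boundary conditions. In the periodic case, one undamped choice of parameters gives a $V(1,1)$ convergence factor of at most $\frac13$, for every number of levels and every positive stabilization parameter. In contrast, consider the periodic problem with diagonal Uzawa relaxation, or with distributive or inexact Braess–Sarazin relaxation using two inner Jacobi sweeps. For any fixed number of sweeps and almost every damping parameter, the spectral radius of the $W$-cycle then grows doubly exponentially with the number of levels. For Uzawa relaxation, this also holds with no-slip conditions.

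## 1. Introduction

Convergence theory for monolithic multigrid applied to the Stokes equations normally starts from a discretization that is stable on every level. This is the setting for Braess–Sarazin relaxation (BSR) in [3], for its inexact variants in [17], and for Uzawa-type relaxation in [6]. Much effort in algebraic multigrid goes into securing this property. Wabro [16] and Prokopenko and Tuminaro [14] design coarse spaces with stability in mind, and Saye [15] rescales the coarsened pressure stabilization. Notay [13] instead transforms the system before coarsening and proves a two-grid bound.

He and MacLachlan [9] use local Fourier analysis (LFA) to study distributive weighted Jacobi (DWJ), Braess–Sarazin and Uzawa relaxation for two stabilized $Q_1-Q_1$ discretizations. They test both rediscretization and Galerkin coarsening, which differ only in the stabilization term. For exact BSR, they find that the two behave similarly. For DWJ, their Galerkin $W$-cycles diverge with one or two sweeps, but match rediscretization with three or more.

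These observations are surprising. The Galerkin hierarchy keeps the fine-grid factor $h^2$ in the stabilization, so its coarse problems become singular as levels are added. Two questions arise. Can multigrid converge uniformly on such a hierarchy? If so, can a few extra sweeps of an inexpensive relaxation always achieve this? We answer the first positively and the second negatively, for uniform meshes of the unit square and $L+1$ levels.

- **Exact BSR does not need stable coarse problems.** With suitable damping and enough sweeps, the $W$-cycle converges uniformly in $L$ and in the stabilization parameter $\beta\in(0,1]$, for no-slip or periodic conditions (Theorem 4.1).
- **In the periodic case, the minimal symmetric cycle suffices.** For one undamped choice of parameters, the $V(\nu,\nu)$- and $W(\nu,\nu)$-cycles have convergence factor at most $1/(2\nu+1)$, for all $L$, all $\nu\ge1$ and all $\beta>0$ (Theorem 4.2).
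- **For the local schemes listed in Lemma 5.1, no fixed number of sweeps suffices.** For almost every damping parameter, the $W$-cycle has spectral radius greater than $2^{2^{L-1}}$ once $L$ is large (Theorem 5.1). In the periodic case, this covers diagonal Uzawa relaxation, both DWJ variants with the inner parameters used in [9], and inexact BSR with two Jacobi sweeps. Uzawa relaxation is also covered with no-slip conditions.

To our knowledge, these are the first level-independent convergence results for monolithic Stokes multigrid on a hierarchy whose stability constants degenerate. The positive results rest on the fact that the unstable $Q_1-Q_1$ pair still approximates velocities well. A similar fact for $Q_1-P_0$ goes back to Johnson and Pitkäranta [10]. We use Hackbusch's smoothing and approximation framework [8], in a norm built for the degenerate hierarchy, and the $V$-cycle induction of [2], which was extended to non-inherited forms in [4].

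Section 2 describes the discretizations, and Section 3 proves the approximation result. Exact BSR is analysed in Section 4 and the local schemes in Section 5. Section 6 gives conclusions.

## 2. Discretizations

### 2.1. Stabilized $Q_1-Q_1$ discretizations

We consider $-\Delta u+\nabla p=f$, $\nabla\cdot u=0$ on $(0,1)^2$, with no-slip or periodic boundary conditions. Level $k=0,\dots,L$ has $n_k\times n_k$ square elements, where $n_k=2^kn_0$ and $n_0$ is even. Set $h_k=1/n_k$ and $h=h_L$.

Let $V_k$ and $Q_k$ be the continuous bilinear velocities and pressures, and let $X_k=V_k\times Q_k$. Pressures are taken modulo constants, and periodic velocities have mean zero. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|_1$ for the $H^1$ seminorm, and $|\cdot|$ for the Euclidean norm of nodal vectors. The discretization is given by
$$
\mathcal K((u,p),(v,q))=(\nabla u,\nabla v)+b(v,p)+b(u,q)-c(p,q),
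$$
where $b(v,q)=-(q,\nabla\cdot v)$ and
$$
c(p,q)=\beta h^2\Big[(\nabla p,\nabla q)-\frac{\kappa h^2}{12}(p_{xy},q_{xy})\Big],\qquad \beta>0,\quad \kappa\in\{0,1\}.
$$
The Poisson-stabilized discretization of [9] has $(\beta,\kappa)=(\frac1{24},0)$. The projection-stabilized discretization of [5, 9] has $(\beta,\kappa)=(\frac1{12},1)$, as one sees by expanding a bilinear function about each cell centre. With $|q|_c^2=c(q,q)$, the same expansion gives
$$
\tfrac12\beta h^2|q|_1^2\le |q|_c^2\le\beta h^2|q|_1^2. \tag{1}
$$

### 2.2. Galerkin coarsening

Let $P$ denote bilinear interpolation, for either variable. The Galerkin operator $K_k$ is the matrix of $\mathcal K$ on $X_k$:
$$
K_k=\begin{pmatrix}A_k&B_k^T\\B_k&-C_k\end{pmatrix},\qquad K_{k-1}=P^TK_kP.
$$
It is nonsingular, since $A_k$ and $C_k$ are positive definite. However, $\beta h^2=\beta_kh_k^2$ with $\beta_k=4^{k-L}\beta$. The checkerboard pressures with nodal values $(-1)^i$ and $(-1)^{i+j}$ lie in the kernel of $B_k^T$. Hence, for fixed $n_0$ and $\beta$, the norm of $K_0^{-1}$ grows like $4^L$.

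We use the standard facts
$$
0<A_k\le4I,\qquad |v|\simeq\|v\|/h_k,\qquad |v|\le|Pv|\le2|v|,\qquad |B_k^Tq|\le h_k|q|_1. \tag{2}
$$
If $S_k$ is the error propagator of relaxation, then that of the cycle is
$$
E_0=0,\qquad E_k=S_k^{\nu_2}\big[I-P(I-E_{k-1}^{\gamma})\Pi_k\big]S_k^{\nu_1},\qquad \Pi_k=K_{k-1}^{-1}P^TK_k, \tag{3}
$$
with $\gamma=1$ for the $V$-cycle and $\gamma=2$ for the $W$-cycle. We call $K_kx=(f,g)$ the residual of the error $x$, and drop level indices when they are clear. In Sections 3 and 4, constants in $\lesssim$ depend at most on the relaxation parameters $\alpha$ and $\omega$.

## 3. Approximation without an inf-sup condition

We first show that the unstabilized pair does not lock.

**Lemma 3.1.** *Let $u\in H^2$ be divergence free and satisfy the boundary conditions, with mean zero in the periodic case. Then there is $z\in V_k$ such that $B_kz=0$ and $|u-z|_1\lesssim h_k\|u\|_{H^2}$.*

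*Proof.* Consider no-slip conditions, and write $n=n_k$. If $n=2$, take $z=0$. Otherwise, write $u=(\psi_y,-\psi_x)$ with $\psi\in H^3\cap H_0^2$ and $\|\psi\|_{H^3}\lesssim\|u\|_{H^2}$.

We construct two one-dimensional operators. Extend $w\in H_0^1(0,1)$ evenly and 2-periodically. If $w\in H^s\cap H^2_0$ with $s=2$ or $3$, the extension is locally in $H^s$. Let $W_i=w(ih_k)$, let $\delta^2$ be the centred second difference, and set
$$
Y_i=\begin{cases}W_i,& 2\le i\le n-2,\ i\text{ even},\\ W_i-\frac12\delta^2W_i,&2\le i\le n-2,\ i\text{ odd},\\0,&\text{all other } i\in\mathbb Z.\end{cases}
$$
Let $\mathsf Ew$ and $\mathsf Fw$ be the piecewise linear functions with nodal values $Y_i+\frac16\delta^2Y_i$ and $(Y_{i+1}-Y_{i-1})/(2h_k)$. Both vanish outside $(0,1)$. Difference operators commute, so
$$
((\mathsf Ew)',\phi_i)=(\mathsf Fw,\phi_i) \tag{4}
$$
for every hat function $\phi_i$, including those at the endpoints.

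Put $D_i=Y_i-W_i$ for $0\le i\le n$. Then $D_i=0$ for even $i$, while $D_1=-\frac12\delta^2W_0$ and $D_{n-1}=-\frac12\delta^2W_n$. Thus each $D_i$ is a multiple of a nearby second difference of $W$. Also, each $D_{i+1}-D_{i-1}$ is a combination of at most four nearby third differences.

For $1\le s\le r$, the $r$-th differences of $W$ have discrete $L^2$ norm $\lesssim h_k^s\|w^{(s)}\|$. Comparing $\mathsf Ew$ and $\mathsf Fw$ with the nodal interpolants of $w$ and $w'$, and using the inverse inequality, we obtain
$$
\begin{aligned}
\|\mathsf Ew-w\|+h_k\|(\mathsf Ew-w)'\|&\lesssim h_k^{s}\|w^{(s)}\|,&& w\in H_0^s,\ s=1,2,\\
\|\mathsf Fw-w'\|+h_k\|(\mathsf Fw-w')'\|&\lesssim h_k^{s-1}\|w^{(s)}\|,&& w\in H^s\cap H_0^2,\ s=2,3.
\end{aligned}\tag{5}
$$

Define $z=(\mathsf E_x\mathsf F_y\psi,\,-\mathsf F_x\mathsf E_y\psi)$, where subscripts indicate the variable acted on. By (4), $(\nabla\cdot z,\phi_i(x)\phi_j(y))=0$ for all $i,j$. Moreover,
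$$
z_1-\psi_y=(\mathsf E_x-I)\psi_y+(\mathsf F_y-\partial_y)\psi+(\mathsf E_x-I)(\mathsf F_y-\partial_y)\psi .
$$
Apply (5) in each variable. Up to a constant times $h_k$, the $x$-derivatives of the three terms are bounded by $\|\psi_{xxy}\|$, $\|\psi_{xyy}\|$ and $\|\psi_{xyy}\|$. Their $y$-derivatives are bounded likewise by $\|\psi_{xyy}\|$, $\|\psi_{yyy}\|$ and $\|\psi_{xyy}\|$. The second component is treated in the same way.

In the periodic case, $\psi$ is periodic, and the same proof applies with $Y=W$. ∎

We cannot expect uniform $L^2$ control of the pressure. Instead, we use the norms
$$
|q|_{(j)}^2=|B_j^Tq|^2+|q|_c^2,\qquad q\in Q_j .
$$

**Lemma 3.2.** *Let $0<\beta\le1$ and $k\ge1$. Suppose $K_k(u_k,p_k)=(f,0)$ and $K_{k-1}(u_{k-1},p_{k-1})=(P^Tf,0)$. Then*
$$
|u_k-Pu_{k-1}|+|p_k|_{(k)}+|p_{k-1}|_{(k-1)}\lesssim|f| .
$$

*Proof.* Choose $\varphi\in V_k$ with $(\varphi,v)=f^Tv$ for all $v\in V_k$, so that $h_k\|\varphi\|\lesssim|f|$. The Stokes solution $(u,p)$ with forcing $\varphi$ satisfies $\|u\|_{H^2}+|p|_1\lesssim\|\varphi\|$; see [11] for the no-slip case.

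Fix $j\in\{k-1,k\}$. Take $z\in V_j$ from Lemma 3.1, and $q\in Q_j$ with $\|p-q\|+h_j|q|_1\lesssim h_j|p|_1$. By (1), $|q|_c\lesssim|f|$. Since $B_jz=0$, the differences $e=u_j-z$ and $\pi=p_j-q$ satisfy
$$
|e|_1^2+|\pi|_c^2=(\nabla(u-z),\nabla e)+b(e,p-q)-c(q,\pi).
$$
Hence $|u-u_j|_1+|p_j|_c\lesssim|f|$. For $v\in V_j$, we also have
$$
b(v,p_j)=(\nabla(u-u_j),\nabla v)+(\nabla p,v)\lesssim|f|\,|v|,
$$
which gives $|p_j|_{(j)}\lesssim|f|$.

Finally, the continuous and discrete equations give
$$
(\varphi,u-u_j)=|u-u_j|_1^2+|p_j|_c^2-2b(u_j-u,p-q)-2c(p_j,q)=O(|f|^2).
$$
Subtracting the two cases yields $|f^T(u_k-Pu_{k-1})|\lesssim|f|^2$. The map $f\mapsto u_k-Pu_{k-1}$ is symmetric, so it is bounded. ∎

## 4. Exact Braess–Sarazin relaxation

Since $\operatorname{diag}(A)=\frac83I$, exact BSR with parameters $\alpha$ and $\omega$ is
$$
S=I-\omega M^{-1}K,\qquad M=\begin{pmatrix}dI&B^T\\B&-C\end{pmatrix},\qquad d=\tfrac83\alpha .
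$$
Define
$$
G=B^TC^{-1}B,\qquad H=A+G,\qquad U=(dI+G)^{-1}(dI-A).
$$
As observed in [3], the undamped step $\widehat S=I-M^{-1}K$ ignores the incoming pressure. Here,
$$
\widehat S(v,p)=(Uv,\,C^{-1}BUv),\qquad K\widehat S(v,p)=(HUv,0),\qquad HU=(dI-A)(I-U). \tag{6}
$$

### 4.1. $W$-cycle convergence

Throughout this subsection, $0<\beta\le1$. The coarse-grid solve may produce a very large checkerboard pressure, whose gradient is also large on the next finer level. We therefore measure each part of the pressure on the level that produced it. For $p\in Q_k$ and a functional $g$ on $Q_k$, let
$$
[p]_k=\min\Big\{\sum_{j\le k}|p_j|_{(j)}:\ p=\sum_{j\le k}p_j,\ p_j\in Q_j\Big\},\qquad
[g]_k^*=\max_{j\le k}\ \sup_{q\in Q_j}\frac{g(q)}{|q|_{(j)}} .
$$
Our norm on $X_k$ is
$$
|\!|\!|(u,p)|\!|\!|_k=|u|+[p]_k+[B_ku-C_kp]_k^* .
$$
The definitions give
$$
[C_kp]^*_k\le|p|_c\le[p]_k,\qquad (B_ku-C_kp)(q)\le(|u|+|p|_c)\,|q|_{(k)}\quad (q\in Q_k). \tag{7}
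$$

**Lemma 4.1.** *The operators $P$, $\Pi_k$ and $I-P\Pi_k$ are uniformly bounded in these norms. If $x$ has residual $(f,g)$, then*
$$
|\!|\!|(I-P\Pi_k)x|\!|\!|_k\lesssim|f|+[g]_k^* . \tag{8}
$$

*Proof.* Interpolation leaves the pressure residual unchanged on $Q_{k-1}$. Thus (2) and (7) show that $P$ is bounded.

Write $x=(u,p)$ and $\Pi_kx=(\bar u,\bar p)$. We claim that
$$
|u-P\bar u|+|p|_{(k)}+|\bar p|_{(k-1)}\lesssim|f|+[g]_k^* . \tag{9}
$$
For $g=0$, this is Lemma 3.2. By linearity, it remains to consider $f=0$. Then
$$
|p|_{(k)}^2\le4p^T(BA^{-1}B^T+C)p=-4g(p)\le 4[g]^*_k\,|p|_{(k)},
$$
and the same argument applies to $\bar p$. For an arbitrary $\tilde f$, let $\tilde p_k$ and $\tilde p_{k-1}$ be the pressures in Lemma 3.2. Symmetry gives
$$
\tilde f^T(u-P\bar u)=g(\tilde p_k)-g(\tilde p_{k-1})\lesssim[g]_k^*\,|\tilde f| ,
$$
which proves (9).

The pressure residual of $(I-P\Pi_k)x$ vanishes on $Q_{k-1}$ and is controlled on $Q_k$ by (7). Hence (9) implies (8). It also implies $|\!|\!|\Pi_kx|\!|\!|_{k-1}\lesssim|u|+|f|+[g]_k^*$.

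To prove boundedness, use a minimizing decomposition of $p$ to write
$$
x=(u,p')+P(0,p''),\qquad [p]_k=|p'|_{(k)}+[p'']_{k-1}.
$$
By (2) and (7), the residual $(f',g')$ of $(u,p')$ satisfies $|f'|+[g']_k^*\lesssim|\!|\!|x|\!|\!|_k$, so the preceding bounds apply to this term. For the other term, $\Pi_kP=I$ and $|\!|\!|(0,p'')|\!|\!|_{k-1}\le2[p'']_{k-1}$. ∎

**Lemma 4.2.** *Let $\alpha>0$ and $0<\omega<\min\{2,\frac43\alpha\}$. For all $m\ge1$,*
$$
|\!|\!|S_k^m|\!|\!|_k\lesssim1,\qquad |\!|\!|(I-P\Pi_k)S_k^m|\!|\!|_k\lesssim1/m .
$$

*Proof.* Let $(w,p')=\widehat S(v,0)$. Then $(dI+G)w=(dI-A)v$, $B^Tp'=Gw$ and $|p'|_c^2=w^TGw$. It follows that
$$
w^T(dI+G)w\lesssim|v|^2,\qquad |\!|\!|\widehat S(v,0)|\!|\!|_k\lesssim|v| .
$$
The matrix $U$ is self-adjoint in the $(dI+G)$ inner product. Its spectrum lies in $[s_-,1]$, where $s_-=\min\{0,1-4/d\}$. For any polynomial $\pi(s)=\pi(0)+s\pi_1(s)$, the first bound above therefore gives
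$$
|\pi(U)u|\lesssim\Big(|\pi(0)|+\max_{[s_-,1]}|\pi_1|\Big)|u| . \tag{10}
$$

Since $S=(1-\omega)I+\omega\widehat S$, we have, for $x=(u,p)$,
$$
S^mx=(1-\omega)^mx+\widehat S(v,0),\qquad v=\phi_m(U)u,\qquad \phi_m(s)=\frac{(1-\omega+\omega s)^m-(1-\omega)^m}{s}.
$$
On a small fixed disc about $s=0$, the maximum principle shows that $\phi_m$ and its difference quotient at zero decay exponentially in $m$. The hypothesis on $\omega$ gives $1-\omega+\omega s_->-1$. Thus, on the rest of $[s_-,1]$, we have $|\phi_m|\lesssim1$ and $|(1-s)\phi_m|\lesssim1/m$.

By (10), $|v|\lesssim|u|$ and $|(I-U)v|\lesssim|u|/m$. The first estimate bounds $S^m$. The second, together with (6) and Lemma 4.1, bounds $(I-P\Pi_k)S^m$. ∎

**Theorem 4.1.** *Let $\alpha>0$ and $0<\omega<\min\{2,\frac43\alpha\}$, with no-slip or periodic conditions. There is $\Gamma=\Gamma(\alpha,\omega)$ such that, for $\nu_1>\Gamma$ and $\nu_2\ge0$, the Galerkin $W(\nu_1,\nu_2)$-cycle with exact BSR satisfies*
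$$
\rho(E_L)\le|\!|\!|E_L|\!|\!|_L\le\Gamma/\nu_1
$$
*for all $L$, all even $n_0$ and all $\beta\in(0,1]$.*

*The same bound holds if the Schur complement systems on level $k$ are solved by a linear method with relative energy-norm error at most $\eta\beta_k$. Here, $\eta>0$ depends only on $\alpha,\omega,\nu_1,\nu_2$.*

*Proof.* Let $\delta_k=|\!|\!|E_k|\!|\!|_k$. By (3) and Lemmas 4.1 and 4.2,
$$
\delta_k\le\Gamma_0/\nu_1+\Gamma_0\delta_{k-1}^2,\qquad\delta_0=0 .
$$
Induction gives $\delta_k\le2\Gamma_0/\nu_1$ when $\nu_1\ge4\Gamma_0^2$.

For the second statement, (1) and (2) give $|q|_{(k)}\lesssim\beta_k^{-1/2}|q|_c$ for $q\in Q_k$. The Schur complement matrix is $BB^T/d+C$, and the exact solution $\delta p$ is the pressure component of $x-\widehat Sx$. Thus $|\delta p|_{(k)}\lesssim\beta_k^{-1/2}|\!|\!|x|\!|\!|_k$.

An error $\epsilon$ in $\delta p$ changes the update by $\omega(-B^T\epsilon/d,\epsilon)$. The pressure residual of this change is $-\omega(BB^T/d+C)\epsilon$, so the change has norm
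$$
\lesssim\beta_k^{-1/2}|\epsilon|_{(k)}\lesssim\eta\,|\!|\!|x|\!|\!|_k .
$$
For small $\eta$, Lemma 4.2 therefore remains valid for $m\le\max\{\nu_1,\nu_2\}$, with doubled constants. The same induction applies. ∎

The theorem includes all the parameters shown in [9] to optimize the smoothing factor, namely $\omega=\frac89\alpha$ with $\frac34\le\alpha\le\frac32$.

### 4.2. Fourier analysis of undamped relaxation

We now take periodic conditions, any $\beta>0$, and $\omega=1$, $\alpha=\frac98$, so that $d=3$. By (6), pre-relaxation makes the pressure residual zero, and post-relaxation discards the interpolated pressure. The cycle with $\nu_1=\nu_2=\nu\ge1$ therefore maps $(u,p)$ to $(\mathcal E_ku,\,C_k^{-1}B_k\mathcal E_ku)$, where
$$
\mathcal E_0=0,\qquad\mathcal E_k=U_k^\nu\big[I-P(I-\mathcal E_{k-1}^\gamma)H_{k-1}^{-1}P^TH_k\big]U_k^\nu . \tag{11}
$$
In general, $H_{k-1}\ne P^TH_kP$, so we need a two-sided estimate for
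$$
\Delta=H_k^{-1}-PH_{k-1}^{-1}P^T .
$$
We write $|e|_H^2=e^THe$.

**Lemma 4.3.** *Let $r=HUe$ and $\mathcal D(e)=|e|_H^2-|Ue|_H^2$. Then*
$$
-\tfrac14\mathcal D(e)\le r^T\Delta r\le\tfrac12\mathcal D(e).
$$

*Proof.* With $y=(I-U)e$, we have $r=(3I-A)y$ and $\mathcal D(e)=y^T(6I-A+G)y\ge y^T(6I-A)y$.

*Step 1: symbols.* Put $s_i=\sin^2(\theta_i/2)$ and $\mu(\theta)=(2+\cos\theta)/3$. The symbols of $A$, $B^T$ and $C$ are $aI$, $\mathrm ih_kb$ and $h_k^2c$, where
$$
a=4(s_1+s_2-\tfrac43s_1s_2),\qquad b=\big(\mu(\theta_2)\sin\theta_1,\ \mu(\theta_1)\sin\theta_2\big)^T,\qquad c=4\beta_k(s_1+s_2-\lambda s_1s_2),
$$
and $\lambda=\frac43+\frac\kappa34^{k-L}\in[\frac43,\frac53]$. Thus $H$ has symbol $aI+bb^T/c$.

It suffices to consider one low frequency $\theta\in[-\frac\pi2,\frac\pi2)^2$, indexed by $j=0$, together with its three high harmonics. These are indexed by $j=1,2,3$ and have $a_j\in[2,4]$. Define
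$$
X=\frac{|r_0|^2}{a_0},\qquad Y=\sum_{j=1}^3\frac{|r_j|^2}{a_j},\qquad\Theta(a)=\frac{a(6-a)}{(3-a)^2}.
$$
Since $\Theta\ge8$ on $[2,4]$, we have $\mathcal D(e)\ge\Theta(a_0)X+8Y$. A harmonic with $a_j=3$ has $r_j=0$ and is omitted.

Both terms in $\Delta$ lie between $0$ and $A^{-1}$, so $|r^*\Delta r|\le X+Y$. This proves the lemma when $a_0\ge2$. It also covers $\theta=0$, where the low mode is absent. From now on, $0<a_0<2$.

*Step 2: the coarse symbols.* Let $t_i=\tan^2(\theta_i/2)$, $\xi=t_1+t_2$ and $\zeta=t_1t_2$. Set
$$
\tau=\frac{a_0}{4-a_0}=\frac{\xi+2\zeta/3}{1+\zeta/3},\qquad\text{so that}\quad \xi\le\tau<1 .
$$
Scaling $P$ does not change $\Delta$, provided the coarse operators are scaled with it. We may therefore take its symbol to be $(P_j)=(1,t_1,t_2,\zeta)$. The Galerkin symbols are then $a_H=\sum P_j^2a_j$, $b_H=\sum P_j^2b_j$ and $c_H=\sum P_j^2c_j$.

Direct summation gives $a_H/a_0=R(\frac43)$ and $c_H/c_0=R(\lambda)$, where
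$$
R(\lambda)=(1+\xi+\zeta)\Big(1-\frac{\zeta(2-\xi)}{\xi+(2-\lambda)\zeta}\Big).
$$
This function is nonincreasing in $\lambda$. The inequality $R(\frac43)\le1+\tau$ reduces to $\zeta[(2-\frac43\xi)+\zeta(\frac49-\frac13\xi)]\ge0$, which holds because $\xi<1$. Hence
$$
1\le c_H/c_0\le a_H/a_0\le1+\tau . \tag{12}
$$

Next, $b_H=\operatorname{diag}(f_1,f_2)\,b_0$, where
$$
f_1=(1-t_1^2)(1+\varkappa_2t_2^2),\qquad f_2=(1-t_2^2)(1+\varkappa_1t_1^2),\qquad\varkappa_i=\frac{\mu(\theta_i+\pi)}{\mu(\theta_i)}\in(0,1].
$$
Thus $f_i\ge1-\tau^2$, and $f_1/f_2$ lies between $(1-\tau^2)/(1+\tau^2)$ and its reciprocal. The angle $\varphi$ between $b_H$ and $b_0$ therefore satisfies
$$
\sin\varphi\le\frac{|f_1-f_2|}{f_1+f_2}\le\tau^2 .
$$

We also have $|b_H|\le|b_0|$. To see this, assume $t_1\ge t_2$ and put $\sigma=t_1^2-t_2^2$, so that $f_1\le1-\sigma$ and $f_2\le1+\sigma$. The squared components of $b_0$ are in the ratio $t_1(3+t_2)^2:t_2(3+t_1)^2$. Using $\zeta\le\xi/4<1/4$, their normalized difference is
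$$
\frac{(t_1-t_2)(9-\zeta)}{9\xi+12\zeta+\xi\zeta}\ge\frac{t_1-t_2}2\ge\frac\sigma2 .
$$
It follows that $|b_H|^2/|b_0|^2\le1+\sigma^2-2\sigma(\sigma/2)=1$.

Let $g_0=|b_0|^2/c_0$ and $g_H=|b_H|^2/c_H$. Combining these bounds with (12), we obtain
$$
(1-\tau)^2\le g_H/g_0\le1 . \tag{13}
$$

*Step 3: a nearby variational problem.* Define
$$
\widehat H=a_0I+b_Hb_H^T/c_H,\qquad H'=\operatorname{diag}(\widehat H,a_1I,a_2I,a_3I).
$$
The symbol of $H_{k-1}$ is exactly $P^TH'P$. Hence $\Delta'=H'^{-1}-PH_{k-1}^{-1}P^T$ satisfies
$$
r^*\Delta'r=\min_w|H'^{-1}r-Pw|_{H'}^2 .
$$
Choose $w=\widehat H^{-1}r_0$, for which $|w|\le|r_0|/a_0$. By (12),
$$
0\le r^*\Delta'r\le(\sqrt Y+\sqrt{\tau X})^2\le4Y+\tfrac43\tau X . \tag{14}
$$

It remains to bound $\Delta-\Delta'=H^{-1}-H'^{-1}$. Its high-frequency blocks lie between $-a_j^{-1}I$ and $0$. Its low-frequency block is $-Z/a_0$, where
$$
Z=\frac{g_0}{a_0+g_0}\frac{b_0b_0^T}{|b_0|^2}-\frac{g_H}{a_0+g_H}\frac{b_Hb_H^T}{|b_H|^2}.
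$$
By (13) and the bound on $\varphi$,
$$
0\le\operatorname{tr}Z\le\frac{1-\sqrt{g_H/g_0}}{1+\sqrt{g_H/g_0}}\le\frac\tau{2-\tau},\qquad-\tau^4\le\det Z\le0 .
$$
In particular, $Z\ge-\tau^2I$. For the upper bound, set
$$
\Lambda=\tfrac14\Theta(a_0)=\frac{2\tau(3+\tau)}{(3-\tau)^2}\ge\tfrac23\tau\big(1+\tau+\tfrac59\tau^2\big). \tag{15}
$$
Since $\tau\le\frac1{2-\tau}\le\frac{1+\tau}2$, we have
$$
\frac\Lambda\tau-\frac1{2-\tau}\ge\frac{1+\tau}6+\frac{10}{27}\tau^2\ge\frac58\tau,\qquad\frac\Lambda\tau\ge\frac{13}8\tau .
$$
Therefore $\Lambda(\Lambda-\operatorname{tr}Z)\ge\frac{65}{64}\tau^4\ge-\det Z$, and so $Z\le\Lambda I$. With (14), this gives
$$
-\tfrac14\Theta(a_0)X-Y\le r^*\Delta r\le\big(\tfrac43\tau+\tau^2\big)X+4Y .
$$
By (15), $\frac43\tau+\tau^2\le\frac12\Theta(a_0)$, which completes the proof. ∎

**Theorem 4.2.** *Consider periodic conditions and exact BSR with $\omega=1$ and $\alpha=\frac98$. For every $\beta>0$, every $L$ and every $\nu\ge1$, the Galerkin $V(\nu,\nu)$- and $W(\nu,\nu)$-cycles satisfy*
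$$
\rho(E_L)=\|\mathcal E_L\|_{H_L}\le\frac1{2\nu+1}.
$$

*Proof.* Set $\delta=1/(2\nu+1)$. The matrix $U$ is an $H$-self-adjoint contraction, so $\mathcal D(U^je)$ is nonincreasing in $j$. Let $r=HU^\nu e$ and $\mathcal D_\nu=|e|_H^2-|U^\nu e|_H^2$. Applying Lemma 4.3 to $U^{\nu-1}e$ gives
$$
-\frac{\mathcal D_\nu}{4\nu}\le r^T\Delta r\le\frac{\mathcal D_\nu}{2\nu}.
$$
Suppose $\mathcal E_{k-1}$ is self-adjoint with norm at most $\delta$. Then $\mathcal E_k$ is self-adjoint, and (11) gives
$$
e^TH\mathcal E_ke=r^T\Delta r+\vartheta\big(|U^\nu e|_H^2-r^T\Delta r\big),\qquad|\vartheta|\le\delta .
$$
The term in parentheses equals $r^TPH_{k-1}^{-1}P^Tr$ and is nonnegative. Since $\frac{1-\delta}{2\nu}=\delta$ and $\frac{1+\delta}{4\nu}\le\delta$, we conclude that $|e^TH\mathcal E_ke|\le\delta|e|_H^2$. The result follows by induction. ∎

**Remark 4.1.** Rediscretization, which preserves stability, does not share this robustness in $\beta$. Let $\theta=(\theta_1,0)\to0$, and scale the low-frequency pressure by $1/(\mathrm ih\theta_1)$. The high harmonic decouples in the limit. On $(u_1,p)$, the symbols of $K$, $M$ and the rediscretized operator tend to
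$$
\begin{pmatrix}0&1\\1&-\beta\end{pmatrix},\qquad\begin{pmatrix}d&1\\1&-\beta\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&-4\beta\end{pmatrix}.
$$
With $\nu=\nu_1+\nu_2$, the two-grid symbol therefore has the limiting eigenvalue
$$
-3\Big[\Big(1-\frac\omega{1+d\beta}\Big)^\nu-(1-\omega)^\nu\Big].
$$
For the parameters of Theorem 4.2, with $\beta=\frac12$ and $\nu=2$, this equals $-\frac{27}{25}$, so the method diverges on fine meshes. For $\beta=\frac1{12}$, $\alpha=\frac65$, $\omega=\frac{16}{15}$ and $\nu=1$, it equals $-\frac{64}{95}\approx-0.674$. This accounts for the two-grid factor $0.673$ reported in [9] for these parameters, where the smoothing factor is $\frac13$.

## 5. Uzawa, distributive and inexact Braess–Sarazin relaxation

We now consider schemes $S_k=I-\omega N_kK_k$ without a global solve. Given a residual $(f,g)$, the update $(\delta u,\delta p)=N_k(f,g)$ is defined as follows [9]. Inner Jacobi sweeps start from zero, and $A_p$ is the pressure Laplacian.

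- **Uzawa.** Set $\delta u=f/d$ and $\delta p=(B\,\delta u-g)/(\sigma h_k^2)$.
- **DWJ($s$).** Apply $s$ sweeps, with weight matrix $J=\omega_Jh_k^{-2}I$, to $(BB^T+CA_p)\hat p=g-Bf/d$. Set $\delta u=f/d+B^T\hat p$ and $\delta p=-A_p\hat p$. For $s=1$, the parameter $\alpha_2$ of [9] is $1/\omega_J$.
- **Inexact BSR, IBSR($s$).** Apply $s$ sweeps, with $J=\omega_J\operatorname{diag}(BB^T/d+C)^{-1}$, to $(BB^T/d+C)\delta p=Bf/d-g$. Set $\delta u=(f-B^T\delta p)/d$.

In this section, $n_0$, $\beta$, $s$ and the positive parameters $d,\sigma,\omega_J$ are fixed. Constants may depend on them, but not on $k$, $L$ or $\nu=\nu_1+\nu_2$.

With $D_k=\operatorname{diag}(I,h_kI)$, the definitions give
$$
\|D_kN_kD_k\|_2\lesssim1,\qquad N_k^{uu}=\frac1d(I-B_k^TJ'_kB_k)^s+O(4^{k-L}), \tag{16}
$$
where $N^{uu}_k$ is the velocity block. Here, $s=0$ for Uzawa, $J'_k=J$ for DWJ, and $J'_k=\omega_J\operatorname{diag}(B_kB_k^T)^{-1}$ for IBSR. The error term comes from dropping $C_k=O(4^{k-L}h_k^2)$.

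For no-slip conditions, let $\mathcal N=\ker B_0^T\subset Q_0$. For periodic conditions, let $\mathcal N$ be the span of one of the two coarsest-grid checkerboards of Section 2.2. In that case, we restrict all spaces to functions that change sign under coarsest-grid shifts as this checkerboard does. The restricted spaces are invariant under every component of the cycle, and the checkerboard spans the restricted $Q_0$.

For $\chi\in\mathcal N$, define
$$
\Phi_j(\chi)=(B_j^T\chi)^T(I-B_j^TJ'_jB_j)^sB_j^T\chi .
$$
To leading order, this measures the divergence that relaxation on level $j$ creates from a spurious pressure, as seen by that same pressure.

**Lemma 5.1.** *Consider any of the following cases:*

1. *Uzawa relaxation, with either boundary condition;*
2. *DWJ($s$) or IBSR($s$) with $s$ even, and periodic conditions;*
3. *the same schemes with no-slip conditions, for all but finitely many $\omega_J$;*
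4. *DWJ(1) with $\omega_J\le1$, and periodic conditions.*

*Then, for a suitable checkerboard in the periodic case, $\sum_{j=1}^k\Phi_j(\chi)\gtrsim\|\chi\|^2$ for all $k\ge1$ and all $\chi\in\mathcal N$.*

*Proof.* In cases 1–3, every $\Phi_j$ is nonnegative, so it suffices that $\Phi_1$ be positive definite.

First, $B_1^T$ is injective on $Q_0$. Indeed, suppose $B_1^T\chi=0$. Testing with hat functions at the centres of the coarse cells shows that $\nabla\chi$ vanishes there. Testing at midpoints of interior coarse edges then shows that the tangential derivatives on those edges vanish. Hence $\chi$ is constant. This proves case 1.

For positive even $s$, it is enough that $1$ not be an eigenvalue of $B_1^TJ'_1B_1$. This excludes finitely many $\omega_J$ and proves case 3.

In case 2, $J_1'$ is a multiple of the identity. The two checkerboards are eigenvectors of $B_1B_1^T$, with the distinct eigenvalues $h_1^2$ and $\frac89h_1^2$. Thus $\Phi_1$ vanishes on at most one of them.

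In case 4, take $\chi$ with nodal values $(-1)^{i+j}$. We claim that the symbol $b$ of Section 4.2 satisfies $|b|^2\le\frac{13}{12}$. We may assume both cosines are nonnegative. If their sum is $x$ and their product is $y\le x^2/4$, then
$$
9|b|^2=8+4x-3x^2+(6-4x)y-2y^2 .
$$
This is less than $8$ for $x\ge\frac32$. Otherwise, using $x(x-\frac34)^2\ge0$, it is at most
$$
8+4x-\tfrac32x^2-x^3\le8+\tfrac{73}{16}x-3x^2<\tfrac{39}4,
$$
which proves the claim.

Now $|B_1^T\chi|^2=\frac29$, while (2) gives $|B_j^T\chi|^2\le\frac834^{-j}$. Consequently,
$$
\sum_{j=1}^k\Phi_j(\chi)\ge\frac19\cdot\frac29-\frac1{12}\sum_{j\ge2}\frac83\,4^{-j}=\frac29\Big(\frac19-\frac1{12}\Big)>0 . \qquad∎
$$

**Theorem 5.1.** *Consider any case of Lemma 5.1, and fix $\omega_{\max}>0$. There are $\Gamma$ and $L_0$, independent of $\nu\ge1$, such that for $L\ge L_0$ the Galerkin $W(\nu_1,\nu_2)$-cycle satisfies*
$$
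\operatorname{meas}\big\{\omega\in[0,\omega_{\max}]:\ \rho(E_L(\omega))\le2^{2^{L-1}}\big\}\le4\omega_{\max}\big(\Gamma L2^{-L}\big)^{1/\nu}. \tag{17}
$$
*In particular, for every fixed $\nu$ and almost every $\omega>0$, we have $\rho(E_L(\omega))>2^{2^{L-1}}$ for all sufficiently large $L$.*

*Proof.* We first exhibit a very large eigenvalue for one small value of $\omega$. We then use the polynomial dependence on $\omega$ to reach most other values.

*Step 1: product form.* Equip $X_L$ with the norm $\|(u,p)\|_X^2=|u|_1^2+\|p\|^2$, and identify $\chi\in\mathcal N$ with $(0,\chi)$. The form $\mathcal K$ is uniformly bounded, by (1) and the inverse inequality.

Because the hierarchy is Galerkin, $E_L$ is a product of operators on $X_L$. Relaxation on level $j$ contributes $I-\omega T_j$, where $T_j$ restricts the residual to level $j$, applies $N_j$ and interpolates. Since $\|y\|_X\lesssim|D_jy|$ for $y\in X_j$, (16) gives $\|T_j\|_X\lesssim1$. The coarsest-grid solve contributes $\mathcal C$, the complement of the $\mathcal K$-orthogonal projection onto $X_0$.

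Let $n=2^{L-1}$. Using $\mathcal C^2=\mathcal C$ and permuting the factors cyclically, we see that $E_L$ has the same eigenvalues as
$$
\mathcal CZ_n\cdots\mathcal CZ_1 .
$$
Each $Z_i$ consists of exactly $\nu$ factors $I-\omega T_j$ for each $j=1,\dots,k_i$, where $1\le k_i\le L$. In total, there are $\nu(2^L-1)<2\nu n$ such factors.

*Step 2: the coarsest-grid solve.* The form $\hat c=h^{-2}c$ is uniformly equivalent to the $L^2$ inner product on the fixed space $Q_0$. Let $\mathcal N'$ be the $c$-orthogonal complement of $\mathcal N$ in $Q_0$. The splitting $X_0=\mathcal N\oplus(V_0\times\mathcal N')$ is $\mathcal K$-orthogonal.

On $\mathcal N'$, we have $|B_0^Tq|\gtrsim\|q\|$, so $\mathcal K$ is uniformly invertible on $V_0\times\mathcal N'$. On $\mathcal N$, it equals $-h^2\hat c$. Hence
$$
\mathcal C=\mathcal C'+h^{-2}\mathcal R,\qquad\|\mathcal C'\|_X+\|\mathcal R\|_X\lesssim1, \tag{18}
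$$
where $\mathcal Rx\in\mathcal N$ is defined by $\hat c(\mathcal Rx,\chi)=\mathcal K(x,\chi)$ for all $\chi\in\mathcal N$.

*Step 3: growth for small $\omega$.* The level-$j$ residual of $\chi\in\mathcal N$ is $(B_j^T\chi,-C_j\chi)$, with $|B_j^T\chi|\lesssim h_j\|\chi\|$ and $|C_j\chi|\lesssim h^2\|\chi\|$. By (16),
$$
\mathcal K(T_j\chi,\chi)=\Phi_j(\chi)/d+O(h^2)\|\chi\|^2 .
$$
Take $\omega_0=\varepsilon/(\nu L^2)$ with $0<\varepsilon\le1$. At this value,
$$
Z_i=I-\frac\varepsilon{L^2}\sum_{j\le k_i}T_j+O\Big(\frac{\varepsilon^2}{L^2}\Big).
$$
Fix $\varepsilon$ sufficiently small. For large $L$, Lemma 5.1 gives $-\mathcal K(Z_i\chi,\chi)\gtrsim L^{-2}\|\chi\|^2$, and hence
$$
\|\mathcal RZ_i\chi\|\gtrsim L^{-2}\|\chi\| .
$$

Now let $x=\chi+y$, with $\chi\in\mathcal N$ and $\|y\|_X\le h\|\chi\|$. By (18), $\mathcal CZ_ix=\chi'+y'$, where $\chi'=h^{-2}\mathcal RZ_ix\in\mathcal N$ and
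$$
\|\chi'\|\gtrsim(hL)^{-2}\|\chi\|,\qquad\|y'\|_X\lesssim\|\chi\| .
$$
For large $L$, this implies $\|y'\|_X\le h\|\chi'\|$, so the estimate can be iterated indefinitely. Thus there is a constant $\gamma_0>0$ such that
$$
\rho(E_L(\omega_0))\ge\big(\gamma_04^L/L^2\big)^n . \tag{19}
$$

*Step 4: other values of $\omega$.* We use the Remez inequality [1] in the following form. If $F$ is a real polynomial of degree at most $N$, and $\mathcal G$ is a subset of positive measure of an interval $\mathcal I$, then
$$
\max_{\mathcal I}|F|\le\big(4|\mathcal I|/|\mathcal G|\big)^N\sup_{\mathcal G}|F| .
$$
Take $\mathcal I=[0,\omega_{\max}]$, which contains $\omega_0$ for large $L$. Let $\mathcal G$ be the set in (17), and assume it has positive measure.

Let $m=\dim X_L\lesssim4^L$, and let $e_i(\omega)$ be the $i$-th elementary symmetric function of the eigenvalues of $E_L(\omega)$. This is a polynomial of degree at most $2\nu ni$, and $|e_i|\le(m2^n)^i$ on $\mathcal G$. The standard root bound $\rho\le2\max_i|e_i|^{1/i}$, together with (19), yields
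$$
\big(\gamma_04^L/L^2\big)^n\le2m\,2^n\big(4\omega_{\max}/|\mathcal G|\big)^{2\nu n}.
$$
Since $(2m)^{1/n}$ is bounded, taking roots proves (17). For fixed $\nu$, the right-hand side of (17) is summable in $L$. The Borel–Cantelli lemma gives the final statement. ∎

**Remark 5.1.** Suppose the cycle converges on a fraction $\mu>0$ of $[0,\omega_{\max}]$, with $L\ge L_0$. Then (17) requires
$$
\nu\ge\frac{L-\log_2(\Gamma L)}{\log_2(4/\mu)} .
$$
Thus the number of sweeps must grow at least linearly with the number of levels. The theorem does not decide any single prescribed value of $\omega$, and we have not estimated $L_0$. It does not conflict with the experiments in [9], but it shows that the convergence seen there with three or more DWJ sweeps cannot persist under refinement, except possibly on a null set of damping parameters.

## 6. Conclusion

For stabilized $Q_1-Q_1$ discretizations on uniform square meshes, the need for stable coarse problems depends on the relaxation scheme. An exact BSR step contracts the pressure residual by exactly $|1-\omega|$, so it never increases the quantity that a nearly singular coarse problem amplifies. The $W$-cycle with enough sweeps then converges uniformly under Galerkin coarsening, and so does the undamped $V(1,1)$-cycle in the periodic case. The local schemes of Lemma 5.1 turn a coarse checkerboard into a new pressure residual, and the $W$-cycle amplifies this feedback at every visit to the coarsest grid.

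In practice, these local schemes should not be combined with plain Galerkin coarsening on deep hierarchies. BSR can be, provided that its Schur complement systems are solved more accurately on coarser levels, as in Theorem 4.1. Our approximation argument uses the uniform tensor-product mesh, and its extension to general meshes is left open.
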